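# Exact Rates of Superresolution for Entropy Minimization with Lattice Bounds

Claude

*Autonomous unpublished manuscript*

Let $\alpha<\beta$ be bounded, uniformly separated measurable functions on a cube, and let $\bar x$ equal $\beta$ on a set $E$ and $\alpha$ elsewhere. Let $R_n$ be the largest $L^1$ distance from $\bar x$ to a function in the strip $[\alpha,\beta]$ with the same moments of degree at most $n$. We show that $R_n^{1/n}\to 1/4$ for every triangle, and $R_n^{1/n}\to e^{-4G/\pi}$ for every convex quadrilateral, lying in the interior of a square. Here $G$ is Catalan's constant. In any dimension $d\ge2$, if $E$ is given by two polynomial inequalities of degree at most $D$ with normal crossings, the rate is at most $e^{-8G/(\pi D)}$, with equality when some plane section has $D^2$ transversal corners. For constant bounds, the best entropy estimates for the usual entropies converge at exactly these rates. The proofs use Harnack curves and the Monge–Ampère equation.

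## 1. INTRODUCTION

This paper asks how much accuracy is gained by imposing lattice bounds in a moment problem. Let $K$ be a closed cube in $\mathbb R^d$, $d\ge2$, and let $\Pi_n$ be the real polynomials of total degree at most $n$. Suppose an unknown function $\bar x$ lies in a known strip $[\alpha,\beta]$. Its *best entropy estimate* $x_n$ is the solution of

$$\inf\left\{\int_K\phi(x)\colon\ \alpha\le x\le\beta,\ \int_K(x-\bar x)p=0\ \text{ for all }p\in\Pi_n\right\}.\tag{$P_n$}$$

Borwein, Lewis, and Limber [3] proved that for a broad class of convex $\phi$, under a constraint qualification,

$$x_n=\alpha\vee(\phi^*)'(p_n)\wedge\beta\qquad\text{for some }p_n\in\Pi_n.\tag{1.1}$$

This gives the form of the estimate but not its error. The bounds carry the most information when they are attained, as in a two-valued image. We therefore take $\bar x=\beta$ on a set $E\subset K$ and $\bar x=\alpha$ off $E$, and we study $\|x_n-\bar x\|_1$ together with

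$$R_n(E)=\sup\{\|x-\bar x\|_1\colon x\text{ is feasible for }(P_n)\}.$$

Let $G=1-3^{-2}+5^{-2}-\cdots$. For bounded measurable $\alpha$ and $\beta$ with $\beta-\alpha$ bounded away from zero, we obtain the following limits.

- Triangles in the interior of $K$ ($d=2$).
$$\lim R_n(E)^{1/n}=1/4.$$

- Convex quadrilaterals in the interior of $K$ ($d=2$).
$$\lim R_n(E)^{1/n}=e^{-4G/\pi}=0.3115\ldots.$$

- Wedges, that is, intersections of two half-spaces whose boundaries cross inside $K$ (any $d\ge2$).
$$\lim R_n(E)^{1/n}=e^{-8G/\pi}=0.0970\ldots.$$

The last two are cases of one result on sets $\{a>0,\ b>0\}$, Theorem 4.5(a). The limits do not depend on the angles, size or position of $E$, or on the bounds. When the bounds are constant they are also the limits of $\|x_n-\bar x\|_1^{1/n}$, for each of the Boltzmann–Shannon, Fermi–Dirac, cosh and $L^p$ entropies that is finite on $[\alpha,\beta]$.

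Norm convergence of best entropy estimates was studied by Borwein and Lewis [2]. It is classical that $R_n(E)=0$ precisely when $E$ agrees almost everywhere with a set $\{p>0\}$, $p\in\Pi_n$; see Krein and Nudelman [11]. The stability of this exact recovery, known as superresolution, was analyzed by Lewis [12], Gamboa and Gassiat [7], and Putinar [19]. That theory does not cover a corner, since a quadrant is not given by one inequality. Kousholt and Schulte [10] showed that two convex bodies in a square with equal moments up to order $n$ differ in area by $O(1/n)$. Polygons can be recovered exactly if they are known beforehand to be polygons [15], but $(P_n)$ uses no such knowledge. We know of no earlier determination of an exact rate for a set with a corner.

The dual problem is related to representing an intersection of half-spaces by the sign of a polynomial. Beigel, Reingold, and Spielman [1] did this using Newman's rational functions [16], and O'Donnell and Servedio [17] and Sherstov [20] proved lower bounds. Those results concern orders of magnitude. To reach the constants we use the inequality of Passare and Rullgård [18] for amoebas, and polynomials modelled on the Harnack curves for which it is sharp [8, 9, 14].

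## 2. PRELIMINARY DEFINITIONS

In this section we pass to a dual problem and state the known results that we need. We write $|S|$ for Lebesgue measure. The letters $c$ and $C$ denote positive constants that do not depend on the degrees. The following assumption is in force throughout.

*Assumption* A. The functions $\alpha,\beta$ belong to $L^\infty(K)$ and $\operatorname{ess\,inf}(\beta-\alpha)>0$. The function $\phi$ is continuous and strictly convex on a compact interval containing their values.

By weak compactness and strict convexity, $(P_n)$ then has a unique solution. Let $\sigma_E$ equal $1$ on $E$ and $-1$ off $E$. Let $\sigma(u,v)$ be the corresponding function for the quadrant $\{u>0,\ v>0\}$. Define

$$L(p)=\int_K(1-\sigma_Ep)^+,\qquad L_n=\inf\{L(p)\colon p\in\Pi_n\}.$$

**Lemma 2.1.** *We have $cL_n\le R_n(E)\le CL_n$.*

*Proof.* Put $y=\sigma_E(\bar x-x)=|x-\bar x|$. The strip becomes the weakly compact convex set $0\le y\le\beta-\alpha$ in $L^2$. By the minimax theorem,

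$$R_n(E)=\sup_y\inf_{p\in\Pi_n}\int_K(1-\sigma_Ep)\,y=\inf_{p\in\Pi_n}\int_K(\beta-\alpha)(1-\sigma_Ep)^+.\qquad∎$$

**Lemma 2.2.** *Always $\|x_n-\bar x\|_1\le R_n(E)$. If $\alpha,\beta$ are constants and $\phi$ is Hölder continuous of exponent $\theta\le1$ on $[\alpha,\beta]$, then $R_n(E)\le C\|x_n-\bar x\|_1^\theta$.*

*Proof.* The first statement holds because $x_n$ is feasible. For the second, let $\psi$ be the chord of $\phi$ over $[\alpha,\beta]$ minus $\phi$. Then $\psi$ is concave, vanishes at the endpoints, and satisfies $\psi(u)\ge c\operatorname{dist}(u,\{\alpha,\beta\})$. Since $\int x$ is prescribed, $x_n$ maximizes $\int\psi(x)$. So for any feasible $x$,

$$\tfrac c2\|x-\bar x\|_1\le\int_K\psi\left(\frac{x+\bar x}2\right)\le\int_K\psi(x_n)\le C\int_K|x_n-\bar x|^\theta\le C\|x_n-\bar x\|_1^\theta.\qquad∎$$

A polynomial $g$ has *normal crossings* if near each point of $K$ it is a nonvanishing function times a product of distinct local analytic coordinates. For such $g$ and $0<\eta<1/2$,

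$$|\{t\in K\colon|g(t)|<\eta\}|\le C\eta\log^{d-1}(1/\eta).\tag{2.1}$$

Fix a cube in $\mathbb R^k$ and a bounded set $B\subset\mathbb C^k$. The Remez inequality of Brudnyi and Ganzburg [4], combined with Chebyshev's bound on the growth of polynomials, gives

$$\sup_B|P|\le(C/|S|)^n\sup_S|P|\tag{2.2}$$

for every polynomial $P$ of degree at most $n$ and every subset $S$ of the cube with positive measure. In particular there is $C_0\ge1$ such that, for $k\le3$,

$$|P(\xi)|\le C_0^n\int_{[1,2]^k}|P|\qquad\text{for }\xi\in[0,1]^k.\tag{2.3}$$

The *Monge–Ampère measure* of a convex function $w$ on $\mathbb R^2$ is $Mw(S)=|\partial w(S)|$. It has density $\det\nabla^2w$ where $w$ is smooth. An inequality such as $Mw\ge\pi^{-2}$ compares $Mw$ with a multiple of Lebesgue measure. We use two standard facts [6, Chap. 2].

(M1) If $w_n\to w$ locally uniformly and $S$ is compact, then $Mw(S)\ge\limsup Mw_n(S)$.

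(M2) If $\Omega$ is bounded and open, $Mw\ge MW$ on $\Omega$, and $w\le W$ on $\partial\Omega$, then $w\le W$ on $\Omega$.

Let $P\ne0$ be a polynomial in two variables of degree at most $n$. Its *Ronkin function* $N_P(X,Y)$ is the mean of $\log|P|$ over the torus $|u|=e^X$, $|v|=e^Y$. Its *amoeba* $\mathcal A_P$ is the set of $(X,Y)$ for which $P$ has a zero on this torus. The function $N_P$ is convex, and its subgradients lie in $n\Delta$, where $\Delta=\{(i,j)\colon i,j\ge0,\ i+j\le1\}$. By Mahler [13],

$$e^{N_P(X,Y)}\le\max_{|u|=e^X,\ |v|=e^Y}|P|\le4^ne^{N_P(X,Y)}.\tag{2.4}$$

The total mass of $MN_P$ is the area of the Newton polygon of $P$. Passare and Rullgård [18] (see also [14, Corollary 2]) proved that

$$MN_P\ge\pi^{-2}\quad\text{on }\mathcal A_P.\tag{2.5}$$

## 3. THE DUAL POLYNOMIALS

In this section we construct polynomials for which $L(p)$ is small. The first lemma allows a polynomial to have the wrong sign on a small set, provided it is not too large there.

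**Lemma 3.1.** *Let $F,g$ be polynomials, $Z\subset K$ measurable, and $A,\eta>0$. Suppose that almost everywhere*

$$\sigma_EF\ge1\ \text{ off }Z,\qquad|F|\le e^A\ \text{ and }\ |g|\le\eta\ \text{ on }Z.$$

*Let $j\ge2$ be even and $\eta_1=\eta e^{A/j}$. Then $p=F\cdot(g/\eta_1)^j$ satisfies $L(p)\le2|\{t\in K\colon|g|<\eta_1\}|$.*

*Proof.* On $Z$ we have $|p|\le1$, and off $Z$ we have $\sigma_Ep\ge0$. A point where $|g|\ge\eta_1$ lies off $Z$, and there $\sigma_Ep\ge1$. ∎

Now let $m\ge2$ be even, and let $q$ be a polynomial in one variable, of degree at most $m$, with nonnegative coefficients. For real nonzero $u,v$ define

$$H_q(u,v)=\prod_{\tau^m=u/v}\bigl(1-v\,q(\tau)\bigr),\qquad q_\pm(u,v)=|v|\,\bigl|q(\pm|u/v|^{1/m})\bigr|.$$

Products over roots of unity of this kind occur in the dimer model [8, 9]. The function $q_+$ is positively homogeneous of degree one and is nondecreasing in $|u|$ and $|v|$.

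**Lemma 3.2.** *$H_q$ is a real polynomial of degree at most $m$, with $H_q(0,0)=1$ and $|H_q|\le(1+q_+)^m$. Moreover, $\sigma H_q\le0$ wherever $q_-\le1\le q_+$.*

*Proof.* The $k$th elementary symmetric function of the numbers $q(\tau)$ is a real symmetric polynomial of degree at most $km$ in the roots $\tau$. The only nonzero elementary symmetric function of those roots is their product $-u/v$. So we obtain a real polynomial of degree at most $k$ in $u/v$, which becomes a form of degree $k$ when multiplied by $(-v)^k$. Summing over $k$ gives $H_q$. The bound follows from $|q(\tau)|\le q(|\tau|)$.

Conjugate pairs of nonreal roots contribute nonnegative factors. If $uv<0$ there is no real root, so $H_q\ge0$. If $uv>0$ there are two. The negative root contributes at least $1-q_-\ge0$. The positive root contributes $1-q_+\le0$ when $v>0$, and $1+q_+>0$ when $v<0$. ∎

**Theorem 3.3.** *Let $a,b\in\Pi_D$, suppose $ab$ has normal crossings, and let $E=\{t\in K\colon a>0,\ b>0\}$. Then*

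$$L_n\le\exp\left(-\frac{8G}{\pi D}\,n+C\sqrt n\right).$$

*Proof.* We take for $q$ the even part of the Butterworth polynomial [5]:

$$B(z)=\prod_{i=1}^m(z^2+2z\sin\theta_i+1),\qquad\theta_i=\frac{(2i-1)\pi}{4m},\qquad q(z^2)=\frac{B(z)+B(-z)}2.$$

Its coefficients are nonnegative. Since $B(z)B(-z)=1+z^{4m}$, evaluation on the imaginary axis gives $|q(-\tau)|\le(1+\tau^{2m})^{1/2}$ for $\tau>0$. Hence

$$q_-(u,v)\le(u^2+v^2)^{1/2}.\tag{3.1}$$

For $z>0$ we have $B(-z)>0$ and $B(z)\ge z^m\prod_i(2+2\sin\theta_i)$. The function $\log(2+2\sin\theta)$ is concave on $[0,\pi/2]$ and has integral $2G$ there. Its midpoint sums therefore dominate the integral, and $\prod_i(2+2\sin\theta_i)\ge e^{4Gm/\pi}$. Hence

$$q_+(u,v)\ge\tfrac12|uv|^{1/2}e^{4Gm/\pi}.\tag{3.2}$$

Scale $a$ and $b$ so that $|a|,|b|\le1/4$ on $K$, and discard the null set where $ab=0$. Define

$$F=-C_0^m\int_{[1,2]^2}H_q(\lambda_1a,\lambda_2b)\,d\lambda,\qquad Z=\{q_+(a,b)<1\}.$$

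Off $Z$, every point $(\lambda_1a,\lambda_2b)$ satisfies $q_-\le1\le q_+$, by (3.1) and the monotonicity of $q_+$. By Lemma 3.2 the integrand has the sign of $-\sigma_E$ or vanishes. As a polynomial in $\lambda$ it takes the value $1$ at the origin, so (2.3) gives $\sigma_EF\ge1$.

On $Z$ we have $q_+(\lambda_1a,\lambda_2b)\le2$, so $|F|\le(3C_0)^m$. Also $|ab|\le4e^{-8Gm/\pi}$ there, by (3.2).

Apply Lemma 3.1 with $g=ab$ and $j=2\lceil\sqrt m\,\rceil$. By (2.1) we obtain a polynomial $p$ of degree at most $D(m+2j)$ with $L(p)\le\exp(-8Gm/\pi+C\sqrt m)$. The largest even $m$ with $D(m+2j)\le n$ is at least $n/D-C\sqrt n$, and the result follows. ∎

**Theorem 3.4.** *If $d=2$ and $E\subset K$ is a triangle, then $L_n\le4^{-n}e^{C\sqrt n}$.*

*Proof.* Let $\ell_0,\ell_1,\ell_2$ be the barycentric coordinates of $E$, and take $q(\tau)=(1+\tau)^m$. Then $q_\pm=(|u|^{1/m}\pm|v|^{1/m})^m$. Writing $z_i=y_i^m$, we have

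$$\hat H(z_0,z_1,z_2):=z_0^mH_q(z_1/z_0,z_2/z_0)=\prod_{\zeta^m=\omega^m=1}(y_0+\zeta y_1+\omega y_2).$$

This form is symmetric in $z_0,z_1,z_2$, because the product of $\zeta$ over all pairs $(\zeta,\omega)$ equals $1$. Define

$$F=-(3C_0)^m\int_{[1,2]^3}\hat H(\lambda_0\ell_0,\lambda_1\ell_1,\lambda_2\ell_2)\,d\lambda.$$

Let $Z$ consist of the points of $K$ at which, for some $\lambda\in[1,2]^3$, one of the numbers $|\lambda_i\ell_i|^{1/m}$ exceeds the sum of the other two.

Off $Z$, the three triangle inequalities say that $q_-\le1\le q_+$. Also $E$ is the set where the $\ell_i$ all have the same sign. By Lemma 3.2 the integrand has the sign of $-\sigma_E$ or vanishes. At the $i$th unit vector $\lambda$ it takes the value $\ell_i^m$, and $\max_i|\ell_i|\ge1/3$. So (2.3) gives $\sigma_EF\ge1$.

On $Z$ we may suppose by symmetry that the index $0$ is the exceptional one. Then $q_+(\ell_1/\ell_0,\ell_2/\ell_0)<2$. For every $\lambda$ the corresponding value of $q_+$ is at most $4$, so $|F|\le C^m$ by Lemma 3.2. Since $q_+(u,v)\ge2^m|uv|^{1/2}$, we also have $|\ell_0\ell_1\ell_2|\le C4^{-m}$. We finish as in Theorem 3.3, with $g=\ell_0\ell_1\ell_2$. ∎

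If no constant is sought, Lemma 3.1 can be applied instead to the construction of [1, 16]. This places the exact rates in a general setting.

**Proposition 3.5.** *If $E$ is semialgebraic, then $L_n\le Ce^{-cn}$.*

*Proof.* Almost everywhere $\sigma_E=s(\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_l)$, where $s$ is a Boolean function and the $g_i$ are nonconstant polynomials with $|g_i|\le1$ on $K$. Fix an even $\nu$ with $2^\nu\ge4l$. For $k\ge1$ put

$$J(u)=\prod_{i=0}^{2k}(1+e^iu)^\nu,\qquad I(u)=J(u)+J(-u),\qquad r(u)=\frac{J(u)-J(-u)}{I(u)}.$$

On $[-1,1]$ we have $|r|\le1$ and $1\le I\le e^{Ck^2}$. If $e^{-2k}\le u\le1$, then some $e^iu$ lies in $[1,e]$, so $J(-u)/J(u)\le2^{-\nu}$. Thus $|r(u)-\operatorname{sgn}u|\le1/(2l)$ for $e^{-2k}\le|u|\le1$.

Extend $s$ multilinearly, so that $s(r_1,\dots,r_l)$ is the expectation of $s$ at independent random signs with means $r_i$. Let

$$F=2s\bigl(r(g_1),\dots,r(g_l)\bigr)\prod_iI(g_i),\qquad g=g_1\cdots g_l,\qquad Z=\{|g|<e^{-2k}\}.$$

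Then $F\in\Pi_{Ck}$ and $|F|\le e^{Ck^2}$ on $K$. Off $Z$ the random signs are all correct with probability at least $3/4$, so $\sigma_EF\ge1$. Lemma 3.1, with $j$ a large even multiple of $k$, gives $p\in\Pi_{Ck}$ with $L(p)\le2|\{|g|<e^{-k}\}|$. By (2.2) this is at most $Ce^{-ck}$. ∎

## 4. THE EXACT RATE OF CONVERGENCE

We now show that the constants in Theorems 3.3 and 3.4 cannot be improved. Wherever a polynomial has the signs of a corner, its Ronkin function must carry Monge–Ampère mass, and the degree limits the mass available.

Let $Q=(-\infty,0]^2$ and $T_\kappa=\{(X,Y)\in Q\colon X+Y\ge-\kappa\}$, where $\kappa>0$. Consider real polynomials $P_n(u,v)$ of degree at most $n$, with $n$ running through an infinite set. We call this sequence *$\kappa$-accurate* if there are $\rho,C>0$ such that

$$\bigl|\{(u,v)\in[-\rho,\rho]^2\colon\sigma P_n<e^{-Cn}\}\bigr|\le Ce^{-\kappa n},\qquad\int_{[-\rho,\rho]^2}(-\sigma P_n)^+\le e^{Cn}.\tag{4.1}$$

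This holds, for instance, if $\int_{[-\rho,\rho]^2}(1-\sigma P_n)^+\le Ce^{-\kappa n}$. Define

$$w_n(X,Y)=n^{-2}N_{P_n}(nX,nY).$$

These functions are convex with subgradients in $\Delta$. In particular they are $1$-Lipschitz.

**Lemma 4.1.** *Let $(P_n)$ be $\kappa$-accurate.*

(a) *$\liminf_n\min_{T_\kappa}w_n\ge0$.*

(b) *Suppose $\liminf c_n\ge0$ and $w_n-c_n\to w$ locally uniformly. Then $Mw\ge\pi^{-2}$ on $\operatorname{int}T_\kappa$ and on $\operatorname{int}Q\cap\{w>0\}$. Also $Q\cap\{w\ge c\}$ is bounded for each $c>0$.*

*Proof.* (a) By the Lipschitz property it suffices to treat a fixed interior point $(X,Y)$ of $T_\kappa$. For large $n$, the rectangle $|u|\le e^{nX}$, $|v|\le e^{nY}$ lies in $[-\rho,\rho]^2$. By (4.1) it contains a point where $|P_n|\ge e^{-Cn}$. The maximum principle and (2.4) give $w_n(X,Y)\ge-C/n$.

(b) Call $(X,Y)$ *good* if $\sigma P_n>0$ at all four points $(\pm e^X,\pm e^Y)$. The product of the four values of $P_n$ is then negative.

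Every good point lies in $\mathcal A_{P_n}$. Otherwise the number $i$ of zeros of $P_n(\cdot,v)$ in the disc $|u|<e^X$ would be the same for all $v$ with $|v|=e^Y$. For both $v=\pm e^Y$, the product $P_n(e^X,v)P_n(-e^X,v)$ would have sign $(-1)^i$. The product of all four values would then be positive.

Let $S$ be a closed square in one of the two open sets named in (b). We claim that the points of $nS$ that are not good have area $o(1)$. For large $n$ the corresponding points $(u,v)$ lie in $[-\rho,\rho]^2$, and $dX\,dY=du\,dv/|uv|$.

If $S\subset\operatorname{int}T_\kappa$, then $|uv|\ge e^{-(\kappa-\varepsilon)n}$ for some $\varepsilon>0$. The claim follows from the first part of (4.1).

If instead $S\subset\operatorname{int}Q\cap\{w>0\}$, then $N_{P_n}\ge2\varepsilon n^2$ on $nS$ for some $\varepsilon>0$ and all large $n$. By the second part of (4.1), the points where $\sigma P_n\le-e^{\varepsilon n^2}$ account for area at most $e^{Cn-\varepsilon n^2}$. It remains to treat those where $|P_n|<e^{\varepsilon n^2}$. Cover $nS$ by $O(n^2)$ unit squares whose lower left corners $(X,Y)$ lie in $nS$. For each of them, apply (2.2) and (2.4) to $P_n(e^Xu,e^Yv)$, with $1\le|u|,|v|\le e$. The set where this polynomial has modulus below $e^{\varepsilon n^2}$ has a measure $\gamma$ satisfying

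$$e^{2\varepsilon n^2}\le(C/\gamma)^ne^{\varepsilon n^2}.$$

So $\gamma\le Ce^{-\varepsilon n}$, and the claim follows.

By (2.5) we now have

$$Mw_n(S)=n^{-2}MN_{P_n}(nS)\ge\pi^{-2}|S|-o(1).$$

By (M1), $Mw(S)\ge\pi^{-2}|S|$. Differentiation of measures gives the stated inequality.

Finally, $Mw$ has total mass at most $|\Delta|$, so $Q\cap\{w>0\}$ has finite area. This set contains a quarter disc of radius $c$ at each point of $Q\cap\{w\ge c\}$. The latter set is therefore bounded. ∎

**Lemma 4.2.** *If a $\kappa$-accurate sequence exists, then $\kappa\le8G/\pi$.*

*Proof.* Put $c_n=\min_{T_\kappa}w_n$ and pass to a subsequence along which $w_n-c_n\to w$ locally uniformly. Then $w\ge0$ on $T_\kappa$, and Lemma 4.1(b) applies.

We use the coordinates $s=X-Y$ and $r=(X+Y)/2$. This change has determinant one, so it preserves Monge–Ampère measures. In these coordinates $Q=\{r\le-|s|/2\}$, and $w$ increases in $r$ at a rate of at most $1$.

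We first build a comparison function. For $|\mu|<1$ let

$$h(s,\mu)=-\frac12\int_{\mathbb R}|s-\xi|\,k_\mu(\xi)\,d\xi,\qquad k_\mu(\xi)=\frac{\cos(\pi\mu/2)\cosh(\xi/2)}{\pi(\cosh\xi+\cos\pi\mu)}.$$

This is the Poisson integral for a strip. Thus $h$ is even in $\mu$, harmonic in the variables $(s,\pi\mu)$, and continuous up to $\mu=\pm1$, where it equals $-|s|/2$. We have $h_{ss}=-k_\mu(s)<0$, so $h_{\mu\mu}>0$, and hence $h_\mu>0$ for $0<\mu<1$. Moreover

$$h(0,0)=-\frac1{2\pi}\int_0^\infty\frac{\xi\,d\xi}{\cosh(\xi/2)}=-\frac{4G}\pi.\tag{4.2}$$

Define

$$\Psi(s,\mu)=\int_0^\mu h(s,\nu)\,d\nu,\qquad W(s,r)=\max_{0\le\mu\le1}\{\mu r-\Psi(s,\mu)\}.$$

For $0<\mu<1$ we have $\Psi_{\mu\mu}=h_\mu>0$ and $\Psi_{ss}=-\pi^{-2}h_\mu<0$. Hence $W$ is convex and nonnegative. The maximizing $\mu$ is unique and equals $W_r$. There are three regions.

- If $r\le h(s,0)$, then $W=W_r=0$.
- If $r\ge-|s|/2$, then $W_r=1$.
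- In between, $\mu\in(0,1)$ is determined by $h(s,\mu)=r$. Here $W$ is smooth, $\nabla W=(-\Psi_s,\mu)$, and $\det\nabla^2W=-\Psi_{ss}/h_\mu=\pi^{-2}$.

The subgradients at points of the first two regions lie on two lines. So $MW\le\pi^{-2}$ on the whole plane.

We claim that $w\le W$ on $Q$. For $\lambda>1$ let $W_\lambda=\lambda^2W(\cdot/\lambda)$. Then $MW_\lambda\le\pi^{-2}$, and $\partial_rW_\lambda=\lambda$ on $\partial Q$. Suppose that $\sup_Q(w-W_\lambda)>0$. By Lemma 4.1(b) the supremum is attained on a compact set. This set misses $\partial Q$, since at a boundary point a small decrease in $r$ increases $w-W_\lambda$.

So for $c>0$ slightly below the supremum, the set $\Omega=Q\cap\{w>W_\lambda+c\}$ is nonempty and has compact closure in $\operatorname{int}Q$. On $\Omega$ we have $w>0$, and hence $Mw\ge MW_\lambda$. On $\partial\Omega$ we have $w=W_\lambda+c$. This contradicts (M2). Letting $\lambda\downarrow1$ proves the claim.

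Now suppose $\kappa>8G/\pi$. Take a point with $s=0$ and $-\kappa/2<r<-4G/\pi$. It is interior to $T_\kappa$, and by (4.2) $W$ vanishes near it. Thus $w$ vanishes near it too, contradicting $Mw\ge\pi^{-2}$ on $\operatorname{int}T_\kappa$. ∎

To pass from the quadrant to other sets we use the following condition on $a,b\in\Pi_D$.

*Condition* (T). Some affine plane contains $D^2$ interior points of $K$ at which $a=b=0$ and at which the restrictions of $a$ and $b$ to the plane have linearly independent gradients.

**Lemma 4.3.** *Suppose* (T) *holds and $E$ agrees with $\{a>0,\ b>0\}$ near the $D^2$ points. Then $\liminf L_n^{1/n}\ge e^{-8G/(\pi D)}$.*

*Proof.* Suppose $\gamma>0$ and $L(p_n)\le e^{-\gamma n}$ for infinitely many $n$, with $p_n\in\Pi_n$.

By the implicit function theorem there is $\rho>0$ with the following property. On each sufficiently close parallel plane, the map $\Phi=(a,b)$ has $D^2$ real local inverses defined on $[-\rho,\rho]^2$. They have disjoint ranges, in which $\sigma_E=\sigma\circ\Phi$, and their Jacobians are uniformly bounded above and below. By Fubini's theorem we can choose one such plane, depending on $n$, over which the integral of $(1-\sigma_Ep_n)^+$ is at most $Ce^{-\gamma n}$. We complexify this plane and work on it.

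A common factor of $a$ and $b$ cannot vanish at a transversal zero, so its presence would leave fewer than $D^2$ such zeros. By Bézout's theorem, then, $a$ and $b$ have degree exactly $D$ and have no common zero at infinity. Hence $\Phi\colon\mathbb C^2\to\mathbb C^2$ is proper, of degree $D^2$, and $|\Phi(t)|\ge c|t|^D$ for large $t$. The average over a fibre, counted with multiplicity,

$$P(u,v)=D^{-2}\sum_{\Phi(t)=(u,v)}p_n(t),$$

is therefore entire and is $O(|(u,v)|^{n/D})$ at infinity. So it is a polynomial of degree at most $n'=\lfloor n/D\rfloor$.

Over $[-\rho,\rho]^2$ the fibres are given by the real local inverses. Thus $P$ is real, and by convexity

$$\int_{[-\rho,\rho]^2}(1-\sigma P)^+\le Ce^{-\gamma n}\le Ce^{-\gamma Dn'}.$$

These polynomials, indexed by $n'$, form a $\gamma D$-accurate sequence. Lemma 4.2 gives $\gamma\le8G/(\pi D)$. ∎

For a triangle, the three corners share the available mass.

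**Lemma 4.4.** *If $d=2$ and $E$ is a triangle whose vertices lie in $\operatorname{int}K$, then $\liminf L_n^{1/n}\ge1/4$.*

*Proof.* Suppose $\kappa>0$ and $L(p_n)\le e^{-\kappa n}$ for infinitely many $n$, with $p_n\in\Pi_n$. Write $p_n=\hat p_n(\ell_0,\ell_1,\ell_2)$, where $\hat p_n$ is a form of degree $n$, and put

$$P_n^0=\hat p_n(1,u,v),\qquad P_n^1=\hat p_n(u,1,v),\qquad P_n^2=\hat p_n(u,v,1).$$

Near the vertex where $\ell_0=1$, the ratios $u=\ell_1/\ell_0$ and $v=\ell_2/\ell_0$ are coordinates. There $\sigma_E=\sigma(u,v)$ and $p_n=\ell_0^nP_n^0$, with $1/2\le\ell_0\le2$. So $(P_n^0)$ is $\kappa$-accurate, and likewise so are $(P_n^1)$ and $(P_n^2)$. By homogeneity, their rescaled Ronkin functions satisfy

$$w_n^0(X,Y)=X+w_n^1(-X,Y-X)=Y+w_n^2(-Y,X-Y).$$

Let $\delta(X,Y)=\max\{0,X,Y\}$. The two substitutions preserve area, and they map the sectors $\{\delta=X\}$ and $\{\delta=Y\}$ onto $Q=\{\delta=0\}$.

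Put $c_n=\min_i\min_{T_\kappa}w_n^i$ and pass to a subsequence along which $w_n^0-c_n\to w$ locally uniformly. Then $w\ge0$ on $T_\kappa$. Apply Lemma 4.1 in each of the three sectors, noting that the rays between them have zero area. We find that $Mw\ge\pi^{-2}$ on $\operatorname{int}T_\kappa\cup\{w>\delta\}$, and that $\{w\ge\delta+c\}$ is bounded for each $c>0$.

Let $W$ be the Ronkin function of $1+u+v$. By Jensen's formula, $W\ge\delta$, and $W=0$ where $e^X+e^Y<1$. In each of the three sectors, the amoeba of $1+u+v$ has area

$$-\int_{-\infty}^0\log(1-e^X)\,dX=\frac{\pi^2}6.$$

Since $MW$ has total mass $1/2$, (2.5) must be an equality and $MW$ has no mass elsewhere. So $MW\le\pi^{-2}$.

For $c>0$, the set $\{w>W+c\}$ is bounded and open, and $Mw\ge MW$ on it. By (M2) it is empty. Hence $w\le W$.

If $\kappa>\log4$, take $X=Y\in(-\kappa/2,-\log2)$. Near this interior point of $T_\kappa$ we have $0\le w\le W=0$, contradicting $Mw\ge\pi^{-2}$. ∎

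Combining Lemmas 2.1, 2.2, 4.3 and 4.4 with Theorems 3.3 and 3.4 gives our main result.

**Theorem 4.5.** *Let $K$ be a closed cube in $\mathbb R^d$, $d\ge2$, and suppose Assumption A holds.*

(a) *Let $E=\{t\in K\colon a>0,\ b>0\}$, where $a,b\in\Pi_D$ and $ab$ has normal crossings. Then*

$$\|x_n-\bar x\|_1\le R_n(E)\le\exp\left(-\frac{8G}{\pi D}\,n+C\sqrt n\right).$$

*If Condition* (T) *also holds, then $\lim R_n(E)^{1/n}=e^{-8G/(\pi D)}$.*

(b) *Let $d=2$ and let $E$ be a triangle with vertices in $\operatorname{int}K$. Then*

$$\|x_n-\bar x\|_1\le R_n(E)\le4^{-n}e^{C\sqrt n}\qquad\text{and}\qquad\lim R_n(E)^{1/n}=1/4.$$

(c) *Suppose $\alpha,\beta$ are constants and $\phi$ is Hölder continuous on $[\alpha,\beta]$ of every exponent less than one. Then the limits in* (a) *and* (b) *are also the limits of $\|x_n-\bar x\|_1^{1/n}$.*

## 5. EXAMPLES

We apply Theorem 4.5 to particular sets and data, keeping Assumption A.

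1. *Wedges.* Let $a,b$ be affine, with independent gradients and a common zero in $\operatorname{int}K$. Then (T) holds with $D=1$, and the rate is $e^{-8G/\pi}$ in every dimension.

2. *Convex Quadrilaterals.* Let $E=\{\ell_1,\ell_2,\ell_3,\ell_4>0\}$ have its four vertices in $\operatorname{int}K$, with the sides numbered cyclically. Put $a=\ell_1\ell_3$ and $b=\ell_2\ell_4$.

   Four affine functions on the plane satisfy a linear relation, and evaluation at the vertices shows that its coefficients alternate in sign. So the values of the $\ell_i$ cannot alternate in sign. They cannot all be negative either, since $E$ is bounded. Hence $E=\{a>0,\ b>0\}$. No three of the lines are concurrent, and the vertices give (T) with $D=2$. The rate is $e^{-4G/\pi}$.

3. *Curved Sides and Higher Degrees.* The intersection of two ellipses that cross transversally at four interior points of $K$ also has rate $e^{-4G/\pi}$. For any $D$ and $d$, let $a(t_1)$ and $b(t_2)$ have degree $D$, each with $D$ simple zeros interior to the corresponding side of $K$. Then (T) holds. So the constant in Theorem 4.5(a) is best possible in every degree and dimension.

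4. *Polytopes.* Let $E\subset\operatorname{int}K$ be a compact convex polytope with nonempty interior. Near a relative interior point of a face of codimension two it is a wedge. Lemmas 2.1 and 4.3 and Proposition 3.5 give
$$e^{-8G/\pi}\le\liminf R_n(E)^{1/n}\le\limsup R_n(E)^{1/n}<1.$$

5. *Fourier Data.* Replace $K$ by the two-dimensional torus, and $\Pi_n$ by the trigonometric polynomials with frequencies $|k_1|+|k_2|\le n$. Let $E=\{|t_1|<\theta_1,\ |t_2|<\theta_2\}$, where $0<\theta_i<\pi$. Put $a=\cos t_1-\cos\theta_1$ and $b=\cos t_2-\cos\theta_2$.

   The proof of Theorem 3.3 applies with $D=1$. Conversely, averaging $p$ over $t_i\mapsto\pm t_i$ does not increase $L(p)$, and it yields a polynomial of degree at most $n$ in $(a,b)$. Lemma 4.2 then applies. The rate is $e^{-8G/\pi}$.

6. *X-Rays.* The line integrals of a planar function in $n+1$ distinct directions determine its moments of degree at most $n$. Let $E$ be a triangle as in Theorem 4.5(b). A measurable subset of $K$ with the same X-rays as $E$ in any $n+1$ directions therefore differs from $E$ in area by at most $4^{-n}e^{C\sqrt n}$.

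7. *The Usual Entropies.* The Boltzmann–Shannon, Fermi–Dirac, cosh and $L^p$ ($1<p<\infty$) entropies satisfy the Hölder condition of Theorem 4.5(c) on every compact interval on which they are finite.

   In Examples 1–4, and for triangles, $R_n(E)>0$ for all $n$. Hence no nonzero $p\in\Pi_n$ has $\sigma_Ep\ge0$, so the moment vector of $\bar x$ is interior to the image of the strip. Some feasible function then lies strictly between the bounds, which is the constraint qualification of [3]. The estimates are therefore given by (1.1). For instance, take $\phi(u)=u^2/2$, $\alpha=0$ and $\beta=1$. The truncated polynomials $0\vee p_n\wedge1$ then converge to the indicator function of a triangle in $\operatorname{int}K$ with $L^1$ error $(1/4+o(1))^n$.

## 6. CONCLUSIONS

When the unknown function switches between its lattice bounds across the boundary of a semialgebraic set, the estimates of [3] converge geometrically. For triangles, convex quadrilaterals, wedges, and the other sets in Theorem 4.5 that satisfy (T), the rate of the worst feasible function is an explicit constant. For constant bounds, the usual entropies converge at this same rate. The rate thus comes from the bounds and is unaffected by the choice among these entropies.

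All our results concern exact moments. We have not determined the subexponential factors. For other polygons, beginning with the pentagon, and for bounded polytopes in dimension three or more, we prove only geometric bounds such as those of Example 4. We do not know whether $R_n(E)^{1/n}$ converges in those cases.
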